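# The length of the greedy DNF of a random Boolean function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the disjunctive normal form (DNF) that the greedy algorithm, with ties broken uniformly at random, builds for a uniformly random Boolean function of $n$ variables. Let $\lambda=\log_2 n\,\log_2\log_2 n$ and $\alpha=\lambda/2^{\lfloor\log_2\lambda\rfloor}$. If $\alpha$ stays away from 1 and 2, then with probability tending to 1 this DNF has $(g(\alpha)+o(1))2^n/\lambda$ terms, where $g$ is an explicit function. Without any restriction on $\alpha$, it is with probability tending to 1 at most 1.27 times as long as a shortest DNF.

## 1. Introduction

Minimization of Boolean functions is a classical source of set cover problems. Let $F\subseteq\{0,1\}^n$ be the set on which a function $f$ equals 1. An *implicant* is a subcube contained in $F$, and a DNF of $f$ is a cover of $F$ by implicants. Its *length* is the number of implicants used. We write $C(f)$ for the minimum length.

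The greedy, or gradient, algorithm repeatedly takes an implicant with the largest number of uncovered points. We assume throughout that it chooses uniformly at random among all such implicants, and we write $G(f)$ for the length of its output. Logarithms are binary, "whp" means with probability tending to 1, and

$$N=2^n,\qquad \lambda=\log n\,\log\log n .$$

Kuzjurin [9] proved that the greedy algorithm is asymptotically optimal on sufficiently dense random matrices with independent entries. Arpino, Dmitriev and Grometto [2] treated sparser matrices up to constant factors. The upper bound in [9] rests on an inequality that Sapozhenko [13] obtained in order to estimate the greedy DNF of a random function. For that problem he proved the bound $O(N/\log n)$.

Korshunov [8] later showed by other constructions that $C(f)=O(N/\lambda)$; see also Andreev [1] and the survey [14]. For a uniformly random $f$, whp

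$$(1-o(1))N/\lambda\le C(f)\le (H(n)+o(1))N/\lambda. \tag{1}$$

The lower bound is due to Kuznetsov [10]. The upper bound is due to Pippenger [11], whose function $H(n)$ oscillates between $1.388\ldots$ and $1.541\ldots$. To our knowledge, even the order of magnitude of $G(f)$ was unknown.

We find the asymptotics of $G(f)$, except when $\lambda$ is close to a power of two. For all large $n$ the unmodified greedy algorithm does better than the upper bound in (1).

The method of [9] does not apply here. The covering matrix is far from having independent entries, and the greedy choices are governed by large deviations. We prove that the algorithm is local (Section 3), and then prove large deviation estimates for every symmetric local rule on the cube (Section 4). These estimates bound $G(f)$ from above. A coding argument, which refines Pippenger's proof of Kuznetsov's bound, gives the matching lower bound.

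## 2. Average case analysis of the greedy DNF

Let the values of $f$ be independent fair bits. Let $\mathrm{KL}$ denote relative entropy in bits. For numbers $\varphi,u\in[0,1]$, $\mathrm{KL}(\varphi\|u)$ refers to the Bernoulli distributions with these means. Put $y=(1+u)/2$ and

$$I(\beta,\varphi,u)=\beta\bigl(1+\mathrm{KL}(\varphi\|u)\bigr)=\beta\varphi\log(1+1/u)+\beta\,\mathrm{KL}(\varphi\|y). \tag{2}$$

For $\alpha>1$ and $0<u\le1$ define

$$A_\alpha(u)=\max\{\beta\varphi:\ \beta=2^{-k}/\alpha,\ k=0,1,\dots,\ \ 0\le\varphi\le1,\ \ I(\beta,\varphi,u)\le1\},$$

$$g(\alpha)=\frac12\int_0^1\frac{du}{A_\alpha(u)} .$$

Both functions are continuous. Let $d_0=\lfloor\log\lambda\rfloor$, $\alpha_n=\lambda/2^{d_0}$ and $L_0=g(\alpha_n)N/\lambda$.

**Theorem 1.** Fix $\varepsilon>0$, and let $n\to\infty$ through values with $1+\varepsilon\le\alpha_n\le2-\varepsilon$. Then

$$\mathbf P\{(1-\varepsilon)L_0\le G(f)\le(1+\varepsilon)L_0\}\to1 .$$

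**Corollary 1.** As $n\to\infty$ through all values, whp $G(f)\le1.27\,N/\lambda$ and $G(f)\le1.27\,C(f)$.

**Lemma 1.** For $1<\alpha\le2$ we have $1<g(\alpha)<1.2695$ and

$$\tfrac12\le A_\alpha(u)\log(1+1/u)\le1. \tag{3}$$

**Proof.** The right inequality in (3) follows from (2). It is strict near $u=1$, since $A_\alpha\le1/\alpha$. As $\int_0^1\log(1+1/u)\,du=2$, we get $g>1$.

Any interval $[b,2b]\subseteq(0,1]$ contains a number $2^{-k}/\alpha$, and $I\le 1$ forces $\beta\le1$. For $\varphi=y$ the condition $I\le1$ reads $\beta y\log(1+1/u)\le1$. This gives the left inequality.

For fixed $u$, the set of pairs $(\beta,a)$ with $I(\beta,a/\beta,u)\le1$ is convex. If $u\ge1/2$, it contains $(1/2,1/2)$ and $(1,u)$, so $A_\alpha(u)\ge1/2$.

If $u=s/2$ with $0<s\le1$, put $\varphi=0.7+0.3s$ and define $a$ by

$$1/a=\log(1+1/u)+\varphi^{-1}\max\{\mathrm{KL}(\varphi\|y),\,2\,\mathrm{KL}(\varphi/2\|y)\}.$$

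By (2) the set contains $(a/\varphi,a)$ and $(2a/\varphi,a)$, so $A_\alpha(u)\ge a$. The maximum is convex in $s$, and it is less than $0.132$ at $s=0$ and less than $0.416$ at $s=1$. Hence the last term is at most $(0.132+0.284s)/(0.7+0.3s)$. This function is concave, so its mean on $[0,1]$ is less than $0.3224$. Finally, $\int_{1/2}^1(2-\log(1+1/u))\,du<0.3775$. Thus $g<1+0.3224/4+0.3775/2<1.2695$. ∎

Call $K=2^d$ *admissible* if $\lambda/\log^2\lambda\le K\le\lambda$. Then $d\sim\log\log n$ and $D:=\binom nd=2^{\lambda+o(\lambda)}$. There are $ND/K$ subcubes of size $K$. The next lemma is proved in Sections 3 and 4.

**Lemma 2.** Fix $\delta>0$. Whp the following statements hold, uniformly, before every step and for every admissible $K$. Here $u$ is the fraction of $F$ that is still uncovered, and $y=(1+u)/2$.

(a) If $u\ge\lambda^{-2}$ and $K\log(2/u)\le(1-\delta)\lambda$, then at least $N2^{\lambda-K\log(2/u)-o(\lambda)}$ implicants of size $K$ are wholly uncovered.

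(b) If $\delta\le u\le\varphi\le 1$ and $I(K/\lambda,\varphi,u)\le1-\delta$, then some implicant of size $K$ has at least $\varphi K-o(\lambda)$ uncovered points.

(c) If $\delta\le u\le1-\delta$, then for every $a$ the number of subcubes of size $K$ with exactly $a$ points outside the implicants already chosen is at most

$$N\,2^{\lambda-\min\{K\,\mathrm{KL}(a/K\|y),\ \lambda/2\}+o(\lambda)} .$$

**Proof of Theorem 1.** Write $A=A_{\alpha_n}$. Let step $i$ start with uncovered fraction $u_i$. Suppose that it chooses $C_i$ out of $T_i$ tied implicants and covers $a_i$ new points. Whp $|F|\sim N/2$. Part (b), with arbitrarily small $\delta$, gives for each fixed $\delta>0$

$$a_i\ge(A(u_i)-o(1))\lambda\qquad\text{whenever }u_i\ge\delta. \tag{4}$$

*Lower bound.* Fix a small $\delta$, and let $m$ be the number of steps with $u_i\ge\delta$. By (4), $m=O_\delta(N/\lambda)$. The outcome $\omega=(F,C_1,\dots,C_m)$ has probability

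$$P(\omega)=2^{-N}\prod_{i\le m}T_i^{-1}.$$

We compare this with another way of generating $\omega$. Let $V_i$ be the number of subcubes of size $|C_i|$ with exactly $a_i$ points outside $C_1\cup\dots\cup C_{i-1}$. Put $q_i=1/(2\lambda^2V_i)$ if $\dim C_i\le d_0$, and $q_i=3^{-n}/2$ otherwise. For given $C_1,\dots,C_{i-1}$, the sum of $q_i$ over all possible $C_i$ is at most 1.

Suppose that $Y$ points lie outside $C_1\cup\dots\cup C_m$, and that $X$ of them belong to $F$. The numbers

$$Q(\omega)=(N+1)^{-2}\binom YX^{-1}\prod_{i\le m}q_i$$

have sum at most 1, the first factor accounting for $m$ and $X$. By Markov's inequality, whp $Q(\omega)\le NP(\omega)$. That is,

$$N-\log\binom YX+\sum_{i\le m}\log T_i\le\sum_{i\le m}\log\frac1{q_i}+O(n). \tag{5}$$

We simplify (5) in three ways.

First, the expected number of implicants of dimension greater than $d_0$ is at most $\sum_{d>d_0}Nn^d2^{-2^d}=N2^{-\Omega(\lambda)}$, because $\alpha_n\le2-\varepsilon$. Whp all implicants have size at most $2n^2$. So the steps that use these large implicants contribute $o(N)$ to the estimates below, and we omit them.

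Second, $\log\binom N{|F|}=N-o(N)$, and covering one more point divides the current value of $\binom YX$ by $Y/X$. Therefore

$$N-\log\binom YX=\sum_i a_i\log(1+1/u_i)+o(N).$$

Third, among the steps with a given value $a_i=a\le\lambda$, the $j$th from the end has $T_i\ge j$. Since $\sum_j(\log(N/(\lambda^3j)))_+\le2N/\lambda^3$, we have

$$\sum_i(n-\log T_i)_+\le3m\log\lambda+2N/\lambda^2=o(N).$$

Put $\tau_i=(\log T_i-n)_+/\lambda$. Then (5) becomes

$$\sum_{i\le m}E_i\le o(N/\lambda),\qquad E_i=\tau_i+\frac{a_i}{\lambda}\log(1+1/u_i)-\frac{\log V_i-n}{\lambda}. \tag{6}$$

Always $E_i\ge-1-o(1)$, and by (4) only $O(\delta N/\lambda)$ steps have $u_i>1-\delta$. Consider any other step. Put

$$\beta=|C_i|/\lambda,\qquad \varphi=a_i/|C_i|,\qquad e_i=(a_i/\lambda-A(u_i))_+ .$$

By (4) the size $|C_i|$ is admissible. So (c) and (2) give

$$E_i\ge\min\Bigl\{\tau_i+I(\beta,\varphi,u_i)-1,\ \ \frac{a_i}{\lambda}\log(1+1/u_i)-\frac12\Bigr\}-o(1). \tag{7}$$

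By (3) and (4), the second expression is at least $e_i-o(1)\ge e_i^2-o(1)$.

For the first expression, let $\varphi^*\ge u_i$ be the largest number in $[0,1]$ with $I(\beta,\varphi^*,u_i)\le1$. We claim that

$$\tau_i+I(\beta,\varphi^*,u_i)\ge1-o(1).$$

Indeed, if $I(\beta,\varphi^*,u_i)$ is bounded away from 1, then $\varphi^*=1$ and (a) applies with $K=|C_i|$. The maximal gain $a_i$ is at most $|C_i|$, so all the implicants counted in (a) are tied with $C_i$. This proves the claim.

Now $\varphi\ge\varphi^*-o(1)$ by (4), and $e_i\le\beta(\varphi-\varphi^*)_+$. On $[u_i,1]$ the function $\mathrm{KL}(\cdot\|u_i)$ is increasing and has second derivative at least 4. Since $\beta\le1$, the first expression in (7) is also at least $e_i^2-o(1)$. So (6) yields

$$\sum_{\delta\le u_i\le1-\delta}e_i^2\le(O(\delta)+o(1))N/\lambda. \tag{8}$$

Fix $\delta_0>\delta$ and sum over the $O_{\delta_0}(N/\lambda)$ steps with $\delta_0\le u_i\le1-\delta_0$. Step $i$ lowers $u$ by $a_i/|F|$. Hence (8) and the Cauchy–Schwarz inequality give

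$$(1-o(1))\frac N{2\lambda}\int_{\delta_0}^{1-\delta_0}\frac{du}{A(u)}\le\sum_i\frac{a_i}{\lambda A(u_i)}\le G(f)+\sum_i\frac{e_i}{A(u_i)}\le G(f)+O_{\delta_0}(\sqrt\delta)\frac N\lambda .$$

Letting $\delta\to0$ and then $\delta_0\to0$ proves the lower bound.

*Upper bound.* By (4), the number of steps with $u_i\ge\delta$ is at most

$$(1+o(1))\sum_{u_i\ge\delta}\frac{a_i}{\lambda A(u_i)}\le(1+o(1))L_0 .$$

If $u_i\ge\lambda^{-2}$, apply (a) to the largest power of two $K$ with $K\log(2/u_i)\le\lambda/2$. It gives $a_i\ge\lambda/(4\log(2/u_i))$. So the steps with $u_i<\delta$ number at most

$$\frac{4N}{\lambda}\int_0^\delta\log(2/u)\,du+\frac N{\lambda^2}.$$

Letting $\delta\to0$ finishes the proof. ∎

**Proof of Corollary 1.** The proof of the upper bound works for any $\alpha$ in a compact subset of $(1,\infty)$ such that $\lambda/\alpha$ is a power of two. Take $\alpha=\alpha_n$ if $\alpha_n\ge1+\varepsilon$, and $\alpha=2\alpha_n$ otherwise. For small $\varepsilon$, Lemma 1 and continuity give $g(\alpha)<1.2698$. Now use the lower bound in (1). ∎

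## 3. Locality of the greedy algorithm

We run the algorithm in rounds $a=N,N-1,\dots,1$, each with its own time axis $[0,\infty)$. Every subcube has an independent exponential clock of rate 1 for each round. In round $a$, a subcube is *alive* if it is an implicant with exactly $a$ uncovered points. It is chosen if its clock rings while it is alive. Within a round the alive family only shrinks, so this is the greedy algorithm with uniform tie breaking.

At each moment a point is in one of three states: *zero* (outside $F$), *covered* or *uncovered*.

**Lemma 3.** There is $R=(\log n)^{O(1)}$ with the following property. Fix a point $v$. Using the same clocks, run the algorithm on $F$ and on the part of $F$ within distance $R$ of $v$. With probability at least $1-2^{1-\lambda^2}$, the state of $v$ is the same in both runs at all moments.

**Proof.** We cut the run into windows, as in the analysis of greedy matchings in [4]. Put

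$$h=\lceil2\log n\rceil,\quad B=n^{2h},\quad M=4^{d_0},\quad\Lambda=4M\log^2B,\quad\eta=1/(64M\Lambda).$$

Forbid subcubes of dimension greater than $h$. This affects the runs with probability at most $3^n2^{-n^2}$. Given a point, there are at most $B$ ways to choose a permitted subcube through it together with a point of that subcube.

The rounds $a>M$ form window 0. Its *active* subcubes are the implicants of size $M$. Every larger implicant is a connected union of these.

Each round $a\le M$ is cut at the times $t_1=\eta/B$ and $t_{j+1}=(1+\eta)t_j$, up to the first time that exceeds $\Lambda$. A subcube is *active* in one of the resulting windows if it is alive at the start of the window and its clock rings within it. The total number $J$ of windows is $(\log n)^{O(1)}$.

A *chain* passes through the windows in order. In each window it first jumps a distance at most $h$, and then follows any number of *links*. A link joins two points of an active subcube, both uncovered at the start of the window. The length of a chain is its number of links.

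Call a chain *minimal* if no shorter chain has the same ends. In a minimal chain, the links start at distinct points, and the links of one window use distinct subcubes. Also, nonconsecutive links of window 0 use disjoint subcubes. We estimate the expected number of minimal chains of length $L$ that start at a given point.

In a round $a\le M$, let the *degree* of an uncovered point be the number of alive subcubes containing it. The point becomes *late* when the time integral of its degree reaches $\Lambda$. Conditionally on the earlier rounds, $k$ given points all become late with probability at most $e^{-k\Lambda/M}$. Indeed, at any time consider those of them that are not yet late. The rate at which one of these gets covered is at least $1/M$ times the sum of their degrees.

Call a link *exceptional* if its starting point is late at the start of its window. There are at most $(2B)^{L+J}$ potential chains. So the expected number of minimal chains with at least $L/\log B$ exceptional links is at most

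$$(2B)^{L+J}2^Le^{-4L\log B}\le(2B)^J4^{-L}.$$

A point that is not late at time $t_j$ has degree less than $\Lambda/t_j$, which means degree zero in the last window of a round. So the conditional expected number of links leaving it in the window is at most $M\eta\Lambda=1/64$. The same bound holds in the first window of a round. Given the past, distinct subcubes become active independently. In window 0, the expected number of ways to follow $\ell$ links of a minimal chain is at most $(Mn^{2d_0})^\ell2^{-M\ell/2}\le64^{-\ell}$.

Now fix the windows of the links and the positions of the exceptional links, and take expectations window by window. The minimal chains with fewer than $L/\log B$ exceptional links have expected number at most

$$2^{L+J}\cdot 2^L\cdot B^J\cdot B^{L/\log B}\cdot64^{-5L/6}=(2B)^J4^{-L}.$$

Put $L_1=J\log(2B)+\lambda^2$. The expected number of minimal chains of length at least $L_1$ from a given point is at most $2^{-\lambda^2}$. By translation invariance, the same bound holds for chains that end at $v$.

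Suppose that no such chain ends at $v$, and put $R=h(J+L_1)$. Let $U_j$ be the set of points from which a chain through windows $j,\dots,J-1$ reaches $v$, with $U_J=\{v\}$. Then $U_0$ lies within distance $R$ of $v$. We show by induction that the two runs agree on $U_j$ at the start of window $j$.

Let $U'$ be the closure of $U_{j+1}$ under the links of window $j$. Every permitted subcube that meets $U'$ lies in $U_j$. So it has the same uncovered points in both runs, and it is active in both or in neither. If an active subcube has an uncovered point in $U'$, then all its uncovered points are in $U'$. Hence the two runs agree on $U'$ throughout the window. Since $v\in U_{j+1}\subseteq U'$, the lemma follows. ∎

## 4. Subcubes in local random fields

The *basic variables* are the values of $f$ and the clocks. The *site* of $f(v)$ is $\{v\}$, and the site of a clock is its subcube. Let $R=n^{o(1)}$. A *local field* is a family $(\sigma_v)$ with at most three possible values such that:

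- $\sigma_v$ is a function of the basic variables whose sites lie in the ball of radius $R$ about $v$;
- this rule commutes with the automorphisms of the cube.

Correlation and entropy bounds for local rules on other graphs are given in [3, 5]. We need estimates for events of probability as small as $n^{-\Theta(\log\log n)}$. To obtain them we reveal the randomness continuously, in the spirit of [6].

Write each basic variable $e$ as a function of $W_e(1)$, where the $W_e$ are independent Brownian motions with filtration $\mathcal F_t$. We use Itô's formula and the martingale representation theorem [12]. The latter says that a bounded function $Z$ of some of these motions satisfies

$$\mathbf E[Z\mid\mathcal F_t]=\mathbf EZ+\sum_e\int_0^tx_e\,dW_e,\qquad\mathbf E\sum_e\int_0^1x_e^2\,dt=\mathbf{Var}\,Z,$$

where only the motions on which $Z$ depends occur. Below, $K=2^d$ is admissible and $D=\binom nd$.

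**Theorem 2.** Fix $\varepsilon>0$. Let $\sigma$ be a local field with one-point distribution $\mu$. Let $\nu\le\lambda^3\mu$ be a distribution with $K\,\mathrm{KL}(\nu\|\mu)\le(1-\varepsilon)\lambda$. Call a pattern on a subcube of size $K$ *typical* if it uses only values in the support of $\nu$, with frequencies within $K^{-1/3}$ of $\nu$. Then $\sigma$ is typical on a given subcube of size $K$ with probability at least $2^{-K\,\mathrm{KL}(\nu\|\mu)-o(\lambda)}$.

**Proof.** On the support of $\mu$ put $w=(1-\lambda^{-2})\nu/\mu+\lambda^{-2}$. Then $\lambda^{-2}\le w\le\lambda^3$, and $w\mu$ is a probability distribution. Define

$$m_{v,s}(t)=w(s)\mathbf P\{\sigma_v=s\mid\mathcal F_t\},\qquad m_v=\sum_sm_{v,s},\qquad P_S=\prod_{v\in S}m_v .$$

For a subcube $C$ of size $K$ let

$$Z_C=\sum_{\tau\text{ typical}}\ \prod_{v\in C}m_{v,\tau_v}.$$

Then $P_C(0)=1$ and $Z_C(0)=1-o(1)$. Also $Z_C\le\min(P_C,\Gamma)$, where

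$$\Gamma=\max_{\tau\text{ typical}}\prod_v w(\tau_v)\le2^{K\,\mathrm{KL}(\nu\|\mu)+o(\lambda)} .$$

*Stopping.* Put $\theta=n^{-\varepsilon/5}$, $\kappa=n^{\varepsilon/100}$ and $b_j=\kappa\theta^j$. Call a subcube $S$ *small* if $\dim S\le(1-\varepsilon/4)d$. For small $S$ we always have $P_S=n^{\pm o(1)}$, since $|S|\log\lambda=o(\log n)$.

We give each $C$ a stopping time $t_C$, and define the *load* of a small $S$ by

$$\ell_S(t)=D^{-1}\sum_{C\supseteq S}P_{C\setminus S}(t\wedge t_C).$$

The subcube $C$ stops when $P_C$ reaches $D^{1-\varepsilon/2}$, or when $\ell_S$ reaches $b_{\dim S}$ for some small $S\subseteq C$. If neither happens, $t_C=1$. Thus $\ell_S(0)\le(d/n)^{\dim S}$, and $\ell_S\le b_{\dim S}$ at all times.

Let $\rho_C=P_C/D$ before $t_C$, and $\rho_C=0$ afterwards. For every subcube $S$,

$$\sum_{C\supseteq S}\rho_C\le n^{o(1)}b_{\dim S}. \tag{9}$$

For small $S$ this follows from the bound on the load. For other $S$ the sum is at most $n^{\varepsilon d/4}D^{-\varepsilon/2}\le\theta^d$.

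*Drift.* Fix a basic variable $e$ and a point $o$ of its site. Let $x_v$ be the sum over $s$ of the absolute values of the $W_e$-integrands of the $m_{v,s}$. It vanishes unless $v$ is within distance $R$ of $o$. Put $\|x\|^2=\sum_vx_v^2$. The expectation of $\|x\|^2$, summed over $e$ and integrated over time, is at most $n^{o(1)}N$.

Let $z(C)$ be the point of $C$ nearest to $o$. If $v\in C$, $v\ne z(C)$ and $x_v\ne0$, then $C$ contains one of the at most $R$ edges that lead from $v$ towards $o$. So (9), applied to points and to edges, gives

$$\sum_C\rho_C\sum_{v\in C}x_v^2\le n^{o(1)}\kappa\|x\|^2,\qquad\sum_C\rho_C\sum_{v\in C,\ v\ne z(C)}x_v^2\le n^{o(1)}\kappa\theta\|x\|^2. \tag{10}$$

Of two distinct points of $C$, at least one differs from $z(C)$. By the Cauchy–Schwarz inequality,

$$\sum_C\rho_C\sum_{v\ne v'\in C}x_vx_{v'}\le n^{o(1)}\kappa\sqrt\theta\,\|x\|^2. \tag{11}$$

The polynomials $P_C$, $Z_C$ and $P_{C\setminus S}$, for small $S$, have degree at most one in the variables of each point. Their second derivatives are at most $n^{o(1)}P_C$. Each $C$ has $3^d=n^{o(1)}$ faces. So, by Itô's formula and (11), the stopped processes $P_C/D$, $Z_C/D$ and $\ell_S$ together have total expected absolute drift at most $n^{o(1)}\kappa\sqrt\theta N=o(N/\kappa)$. In particular,

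$$\mathbf E\sum_C\frac{P_C(t_C)}D\sim\frac NK,\qquad\mathbf E\sum_C\frac{Z_C(t_C)}D\sim\frac NK. \tag{12}$$

*Losses from stopping.* Let $\Phi=\sum_{S\text{ small}}\ell_S^2/b_{\dim S}$. Then

$$\Phi(0)\le\sum_jNn^j(d/n)^{2j}/b_j\le2N/\kappa .$$

The drifts of the loads contribute $o(N/\kappa)$ to $\mathbf E\Phi(1)$, because $\ell_S\le b_{\dim S}$. Their quadratic variations contribute, for each $e$, at rate at most

$$n^{o(1)}\sum_S\frac1{b_{\dim S}}\Bigl(\sum_{C\supseteq S}\rho_C\sum_{v\in C\setminus S}x_v\Bigr)^2 .$$

We split the inner sum in two and apply the Cauchy–Schwarz inequality to each part.

If $z(C)\in S$, then every $v\in C\setminus S$ differs from $z(C)$. By (9) and the second bound in (10), this part contributes at most $n^{o(1)}\kappa\theta\|x\|^2$.

If $z(C)\notin S$ and $x$ does not vanish on $C$, then $C$ contains the extension of $S$ in one of the at most $R+d$ directions that lead from $z(S)$ towards $o$. By (9), these $C$ have total weight at most $n^{o(1)}\theta b_{\dim S}$. The first bound in (10) then gives $n^{o(1)}\kappa\theta\|x\|^2$ again.

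Hence $\mathbf E\Phi(1)\le3N/\kappa$. A load that has reached its bound stays there, and then $\ell_S=\ell_S^2/b_{\dim S}$. So the subcubes stopped by loads contribute at most $n^{o(1)}\mathbf E\Phi(1)=o(N/K)$ to either sum in (12).

A subcube stopped by the other rule has $Z_C\le\Gamma=o(P_C)$. These subcubes therefore contribute $o(N/K)$ to the second sum in (12).

For each remaining subcube, $Z_C(1)$ is at most $\Gamma$, and it vanishes unless $\sigma$ is typical on $C$. By (12) and symmetry, the probability of being typical is at least $(1-o(1))/\Gamma$. ∎

**Theorem 3.** Fix $\delta>0$. Let $\sigma$ be a local field with values 0 and 1 and mean $y\ge\delta$. Let $C$ be a subcube of admissible size $K$, and let $y\le\varphi\le1$. Then

$$\mathbf P\Bigl\{\sum_{v\in C}\sigma_v\ge\varphi K\Bigr\}\le2^{-\min\{K\,\mathrm{KL}(\varphi\|y),\ \lambda/2\}+o(\lambda)} .$$

**Proof.** Say that $e$ is *foreign to $v$ in direction $i$* if some point of its site differs from $v$ in coordinate $i$. A variable with its site in the ball about $v$ is foreign to $v$ in at most $R$ directions. If $v_i\ne v_i'$, then every variable is foreign in direction $i$ to $v$ or to $v'$.

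Let $m_v(t)=\mathbf E[\sigma_v\mid\mathcal F_t]$. Let $Q_v(t)$ be its quadratic variation, and let $Q_{v,i}(t)$ be the part due to variables foreign to $v$ in direction $i$. Then $\mathbf EQ_v(1)\le1$, and by symmetry $\mathbf EQ_{v,i}(1)\le R/n$.

Let $\chi_{v,i}$ be the indicator of the event that $Q_v(1)\ge n^{1/4}$ or $Q_{v,i}(1)\ge n^{-1/2}$. Then $\mathbf E\chi_{v,i}\le2n^{-1/4}$. Call $v\in C$ *bad* if $\chi_{v,i}=1$ for some direction $i$ of $C$.

*Few bad points.* Stop $m_v$ when $Q_v$ reaches $n^{1/4}$, or when $Q_{v,i}$ reaches $n^{-1/2}$ for a direction $i$ of $C$. By the Cauchy–Schwarz inequality, the covariation of any two of the stopped martingales has total variation at most $2n^{-1/8}$. So, for $1\le\gamma\le\lambda$, Itô's formula shows that their final values satisfy

$$\mathbf E\prod_{v\in C}\bigl(1+(\gamma-1)m_v\bigr)\le(1+o(1))\bigl(1+(\gamma-1)y\bigr)^K .$$

If $\sum_{v\in C}\sigma_v\ge\varphi K$ and at most $K/d^2$ points are bad, the product is at least $\gamma^{\varphi K-K/d^2}$. Apply Markov's inequality and optimize over $\gamma$. The restriction $\gamma\le\lambda$ costs a factor of at most $(1+1/(\delta\lambda))^K=O(1)$. So this event has probability at most $2^{-K\,\mathrm{KL}(\varphi\|y)+o(\lambda)}$.

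*Many bad points.* Fix a small $\varepsilon>0$ and a direction $i$ of $C$. It remains to show that

$$\mathbf P\Bigl\{\sum_{v\in C}\chi_{v,i}\ge K/d^3\Bigr\}\le2^{-(1/2-\varepsilon-o(1))\lambda}. \tag{13}$$

We use a martingale form of Finner's inequality [7]. Let $\xi_v(t)=n^{-1/4}+\mathbf E[\chi_{v,i}\mid\mathcal F_t]$, with integrands $x_{e,v}$. These again involve only variables with sites in the ball about $v$.

Call $e$ *far* from $v$ if it is foreign to $v$ in more than $(1/2-\varepsilon)d$ directions of $C$. For fixed $e$, the points of $C$ from which it is not far lie in a ball of $C$ of radius $(1/2-\varepsilon)d$. By Hoeffding's inequality there are at most $r=K^{1-2\varepsilon^2}$ of them.

The numbers $\mathbf E\int_0^1x_{e,v}^2\,dt$ have sum over $e$ at most 1. They are invariant under the automorphisms that fix $v$ and direction $i$. Averaging over the other $d-1$ directions of $C$ gives

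$$\sum_{e\text{ far from }v}\mathbf E\int_0^1x_{e,v}^2\,dt\le2^d\Bigl(\frac R{n-1}\Bigr)^{(1/2-\varepsilon)d-1}=2^{-(1/2-\varepsilon-o(1))\lambda}.$$

Stop all the $\xi_v$ when $\sum_{v\in C}\sum_{e\text{ far from }v}\int_0^tx_{e,v}^2$ reaches $1/n$. By Markov's inequality, the probability of stopping is within the bound (13).

Fix $S\subseteq C$ with $|S|=\lceil K/d^3\rceil$. Put $p=1/(2r)$, $Z=\prod_{v\in S}\xi_v^{\,p}$ and $\psi_{e,v}=x_{e,v}/\xi_v$. The drift of $Z$, divided by $Z$, equals

$$\frac12\sum_e\Bigl[\Bigl(p\sum_{v\in S}\psi_{e,v}\Bigr)^2-p\sum_{v\in S}\psi_{e,v}^2\Bigr]\le K\sqrt n\sum_{v\in C}\ \sum_{e\text{ far from }v}x_{e,v}^2 .$$

Here we used $(\sum\psi)^2\le2r\sum_{\text{not far}}\psi^2+2K\sum_{\text{far}}\psi^2$. Thus the stopped process has final expectation at most

$$(1+o(1))(3n^{-1/4})^{p|S|}\le2^{-3\lambda},$$

since $p|S|\ge K^{2\varepsilon^2}/(2d^3)$ grows faster than $d$. If no stop occurs and $\chi_{v,i}=1$ on all of $S$, then $Z(1)\ge1$. A union bound over at most $2^\lambda$ sets $S$ proves (13). ∎

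**Proof of Lemma 2.** At a fixed moment, let $\sigma_v$ be the state of $v$ in the run restricted to the ball about $v$ given by Lemma 3. This is a local field. The number $\bar u=2\,\mathbf P\{\sigma_v=\text{uncovered}\}$ decreases continuously from 1 to 0 during the run. Choose as *checkpoints* one moment for each value $\bar u=j/\lceil\lambda^3\rceil$.

By Lemma 3 and Markov's inequality, whp the true states differ from these fields at no more than $N2^{-\lambda^2/2}$ points. This changes any count of subcubes of admissible size by at most $N2^{-\lambda^2/3}$.

In a local field, the number of points or subcubes with prescribed states has variance at most $Nn^{O(R+d)}=N^{1+o(1)}$, because distant terms are independent. So whp any $\lambda^{O(1)}$ given counts are all within $N^{2/3}$ of their means. In particular, at each checkpoint the true uncovered fraction is within $\lambda^{-4}$ of $\bar u$.

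At a checkpoint, $\sigma_v$ has distribution $\mu=(\frac12,\frac{1-\bar u}2,\frac{\bar u}2)$ on the states zero, covered and uncovered. Let $\nu=(0,1-\varphi,\varphi)$ with $\varphi\ge\bar u\ge\lambda^{-2}/2$. Then $\nu\le\lambda^3\mu$ and $\mathrm{KL}(\nu\|\mu)=1+\mathrm{KL}(\varphi\|\bar u)$.

Apply Theorem 2 with $\varepsilon=\delta/2$ and the largest permitted $\varphi$. This gives (a) and (b) at the checkpoints, with $\bar u$ in place of $u$ and $\delta/2$ in place of $\delta$.

Next apply Theorem 3 to the indicator of the covered state and to its complement. Markov's inequality, at the cost of a factor $\lambda^{O(1)}$, gives the bound in (c) at the checkpoints. It holds for the subcubes with at least $a$ points outside the chosen implicants when $a/K$ is above the mean. It holds for those with at most $a$ such points when $a/K$ is below the mean.

All these counts are monotone in time. A step with uncovered fraction $u\ge\lambda^{-2}$ precedes a checkpoint with $u-3\lambda^{-3}\le\bar u\le u-\lambda^{-3}$. If $u\le1-\delta$, it also follows one with $\bar u\le u+3\lambda^{-3}$. Replacing $\bar u$ by $u$ costs only $o(\lambda)$ in the exponents and in the conditions. This proves the lemma. ∎

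## 5. Remaining cases

When $\alpha_n$ tends to 1 or 2, there is a subcube size $K\sim\lambda$ for which the expected number of implicants through a point is $2^{o(\lambda)}$. Theorem 2 does not reach these implicants, and for such $n$ we prove only Corollary 1.

Random tie breaking is used for locality, for symmetry and in (5), and we make no claim about deterministic rules. Finally, Theorem 1 and Lemma 1 show that, in the range of Theorem 1, the greedy algorithm does not attain the lower bound in (1). They do not determine the exact ratio $G(f)/C(f)$.
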